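# A SHORT CONVERGENCE PROOF FOR AN SQP-FILTER METHOD, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [8], Li proposes an SQP method with three filters and asserts that every accumulation point of its iterates is feasible and is either a KT point or a point where MFCQ fails. We show by two polynomial examples that both parts of this assertion are false, and we give a short proof of a corrected theorem. We assume sampled points in a compact set, twice continuously differentiable functions and bounded Hessian approximations, and we read the algorithm as Li's analysis does. If the method does not stop and has infinitely many h-type iterations, the assertion holds for every accumulation point of the h-type iterates. If it has only finitely many, the assertion holds as printed. The proof treats both cases by examining one trust region radius. It also proves the convergence theorem of Fletcher, Leyffer and Toint.

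*Mathematics subject classification:* 65K05, 49M37, 90C30.
*Key words:* Nonlinear programming, Sequential quadratic programming, Filter, Global convergence, Counterexample.

## 1. Introduction

We study the global convergence of SQP-filter methods for the problem

$$\min f(x)\quad \text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\ge 0\ \ (i\in\mathcal I). \tag{1.1}$$

Write $g=\nabla f$ and $a_i=\nabla c_i$. A superscript $(k)$ indicates a value at the iterate $x^{(k)}$, and KT stands for Kuhn–Tucker. A feasible point satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) if the $a_i$, $i\in\mathcal E$, are linearly independent there and some $s$ has $a_i^Ts=0$ for $i\in\mathcal E$ and $a_i^Ts>0$ for the active inequalities.

Filters were introduced by Fletcher and Leyffer [3]. For a trust region SQP method with one filter, Fletcher, Leyffer and Toint [4] prove that, unless the method stops, *some* accumulation point is feasible and is a KT point or fails MFCQ. Theirs is the simplest earlier proof that we know for this kind of algorithm and these assumptions, and its lemmas are still in use [7]. Conclusions about *all* accumulation points are obtained in [5, 6] for other algorithms, under further conditions on the steps. Wächter and Biegler [10] point out that such conclusions should not be expected in general, because of the restoration phase.

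Li [8] adapts the proof of [4] to a method with three filters. The main result, Theorem 4.17 of [8], claims the conclusion for all accumulation points. **That statement is false, so we cannot prove it as printed.** Our counterexamples use Li's own Hessian update, reject no step and never call the restoration phase.

We prove instead, under Li's assumptions and with the conventions of Section 4.1, the following statements about an infinite run.

- The conclusion holds for all accumulation points of the iterates that enter a filter, if there are infinitely many such iterates, and for all accumulation points otherwise (Theorem 4.6). This is the main theorem. It contains the existence statement of [4].
- The conclusion holds for every feasible accumulation point at which $f$ equals $\liminf f^{(k)}$. It holds for all accumulation points if $f^{(k)}$ converges and restored points are also tested against the current iterate (Theorem 4.8).

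The proofs use only Farkas' lemma, Taylor's formula and compactness.

Section 2 recalls Li's method, and Section 3 explains the idea of the proof. Section 4 contains the algorithm and the convergence results. The counterexamples are in Section 5.

## 2. Li's Trust-region SQP-Filter Method

At $x^{(k)}$, a step is a global solution of the subproblem $QP(x^{(k)},\rho)$:

$$\begin{array}{rl}\min & \Psi^{(k)}(d)=d^Tg^{(k)}+\frac12d^TB^{(k)}d\\ \text{s.t.} & c_i^{(k)}+d^Ta_i^{(k)}=0\ \ (i\in\mathcal E),\quad c_i^{(k)}+d^Ta_i^{(k)}\ge0\ \ (i\in\mathcal I),\quad \|d\|_\infty\le\rho .\end{array} \tag{2.1}$$

Let $\Delta_k(\rho)$ be the negative of its optimal value, with $\Delta_k(\rho)=-\infty$ if (2.1) is inconsistent. Enlarging $\rho$ enlarges the feasible set, so **$\Delta_k(\rho)$ is nondecreasing in $\rho$.**

The constraint violation is

$$h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{-c_i(x),0\}.$$

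Constants $0<\gamma<\beta<1$ and $0<b_1<b_2$ are fixed at the start.

**Definition 2.1.** *A point $x$ is fine if $h(x)\le b_1$, coarse if $h(x)\ge b_2$, and moderate otherwise. Each of these three classes has its own filter, which is a list of earlier iterates of that class.*

**Definition 2.2.** *A fine or moderate point $x$ is acceptable to $x^{(j)}$ if*

$$h(x)\le\beta h^{(j)}\qquad\text{or}\qquad f(x)+\gamma h(x)\le f^{(j)}. \tag{2.2}$$

*A coarse point $x$ is acceptable to $x^{(j)}$ if*

$$f(x)+\gamma h(x)\le f^{(j)}+t\,\big(h(x)-\beta h^{(j)}\big) \tag{2.3}$$

*for at least one of the slopes $t=\tan(\pi/4\pm\theta^{(j)})$, where $\pi/4<\theta^{(j)}<\pi/2$. A point is acceptable to its filter if it is acceptable to every entry of the filter of its class. Coarse points must also respect a fixed upper bound on $h$.*

Test (2.2) is the slanting test of [1, 4]. One slope in (2.3) lies in $(-1,0)$ and the other lies below $-1$. Since both are negative, (2.3) implies (2.2).

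## 3. The Main Idea of the Proof

Near a feasible non-KT point satisfying MFCQ, a radius $r$ much larger than $h^{(k)}$ gives a decrease in $f$ of order $r$ and a new violation $O(r^2)$. This observation, the direction used to prove it, and the monotonicity of $\Delta_k$ come from [4].

The proofs in [4, 8] turn the observation into an explicit interval of good radii, using a neighborhood and several constants. They extract a subsequence along which the least violation in the filter is reset, and follow the inner loop into the interval. A second contradiction is needed when the filter is eventually constant.

We look instead at a single radius,

$$r\approx e_k^{2/3},\qquad e_k=\text{violation}+\text{positive part of the predicted decrease at iteration }k.$$

Because $r\gg e_k$, this radius predicts a larger decrease than the radius finally used. By monotonicity it is the larger radius, so it was tried and rejected. Because $r^2\ll e_k$, it should have been accepted.

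This one contradiction covers both cases. It needs no subsequence of resets, no interval of radii and no lemma on one-dimensional quadratics, and the local estimates become simple limits.

Two of the ingredients have other precedents. Fractional powers of the violation are compared with the radius in [2]. The fact that iterates near a nonstationary feasible point do not enter the filter is central to [5, 9], where it is derived from efficiency conditions on the step.

## 4. The Algorithm and Its Convergence Results

### 4.1 The Algorithm

Fix $\rho^0>0$ and $\sigma\in(0,1)$. The filters initially contain no iterates.

**Algorithm 4.1.** *(Iteration $k$ of Li's method)*

**Step 1** If $x^{(k)}$ is a KT point, stop. Otherwise form $B^{(k)}$ and set $\rho=\rho^0$.

**Step 2** If $QP(x^{(k)},\rho)$ is inconsistent, enter $x^{(k)}$ in its filter and call the restoration phase. This phase either fails or ends the iteration with a point $x^{(k+1)}$ that is acceptable to its filter and has a consistent subproblem.

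**Step 3** Let $d$ solve $QP(x^{(k)},\rho)$ and try $x=x^{(k)}+d$. If this point is rejected and is fine, a second point $x$ with $\|x-x^{(k)}\|_\infty\le2\rho$ may be tried. A trial point is accepted if

- (a) it is acceptable to its filter and to $x^{(k)}$, and
- (b) either $\Delta_k(\rho)\le0$ or $f^{(k)}-f(x)\ge\sigma\Delta_k(\rho)$.

**Step 4** If no point was accepted, halve $\rho$ and return to Step 2. Otherwise set $x^{(k+1)}=x$, and enter $x^{(k)}$ in its filter if $\Delta_k(\rho)\le0$.

The pseudocode and the analysis in [8] do not agree in every detail. We follow the analysis, in three respects.

1. The point entered in a filter is $x^{(k)}$, as in Lemma 4.7 and the proof of Theorem 4.17 there. Li's Step 4 prints $x^{(k+1)}$.
2. Trial points are also tested against $x^{(k)}$, as in Lemma 4.10 there.
3. The second point of Li's two-step criterion faces the same tests as the first, with the decrease measured from $x^{(k)}$. The analysis in [8] considers no other kind of accepted trial point.

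The counterexamples do not depend on these conventions. Li's stopping test, that $d=0$ solves (2.1), is equivalent to ours when $B^{(k)}$ is positive semidefinite. Li also discards dominated filter entries, and Remark 4.7 covers this.

Let $\rho^{(k)}$ be the last radius used in iteration $k$. The iteration is *h-type* if $\Delta_k(\rho^{(k)})\le0$ and *f-type* otherwise. Thus the h-type iterates are exactly those that enter a filter. Let $\mathcal H$ be the set of their indices. By Steps 2 and 3,

$$x^{(k)}\text{ satisfies (2.2) for every }j\in\mathcal H,\ j<k,\text{ such that }x^{(j)}\text{ is in the class of }x^{(k)}. \tag{4.1}$$

For an infinite run, put

$$\mathcal K=\begin{cases}\mathcal H&\text{if }\mathcal H\text{ is infinite},\\ \{0,1,2,\dots\}&\text{otherwise},\end{cases}\qquad\quad e_k=h^{(k)}+\max\{\Delta_k(\rho^{(k)}),0\}.$$

### 4.2 Convergence Results

The following assumption, which is that of [8], is in force throughout this section.

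**Assumption 4.2.** *The sampled points lie in a compact set $X$. The functions $f$ and $c_i$ are twice continuously differentiable on an open set containing $X$. The matrices $B^{(k)}$ are bounded.*

**Lemma 4.3.** *In an infinite run, $e_k\to0$ along $\mathcal K$.*

*Proof.* Suppose that $\mathcal H$ is finite. For large $k$, Step 3 gives

$$0<\sigma\Delta_k(\rho^{(k)})\le f^{(k)}-f^{(k+1)},\qquad h^{(k+1)}\le\beta h^{(k)}+\big(f^{(k)}-f^{(k+1)}\big)/\gamma .$$

Since $f$ is bounded on $X$, we have $f^{(k)}-f^{(k+1)}\to0$. Hence $\Delta_k(\rho^{(k)})\to0$, and $\limsup h^{(k)}\le\beta\limsup h^{(k)}<\infty$, so $h^{(k)}\to0$.

Suppose that $\mathcal H$ is infinite, so that $e_k=h^{(k)}$ on $\mathcal K$. If the claim fails, then $(h^{(k)},f^{(k)})\to(\bar h,\bar f)$ with $\bar h>0$ along a subsequence of $\mathcal H$ whose iterates lie in one class. Apply (4.1) to consecutive terms of this subsequence. In the limit we get $\bar h\le\beta\bar h$ or $\gamma\bar h\le0$, and both are false. $\square$

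In the next two lemmas, limits are taken along a sequence of pairs $(k,r)$ with $r>0$. The index $k$ may be constant.

**Lemma 4.4.** *Let $\bar x$ be feasible and not a KT point. Suppose that $x^{(k)}\to\bar x$, $r\to0$ and $h^{(k)}/r\to0$. If MFCQ holds at $\bar x$, or if $x^{(k)}=\bar x$ throughout, then*

$$\liminf\Delta_k(r)/r>0. \tag{4.2}$$

*Proof.* By Farkas' lemma there is an $s$ with $\|s\|_\infty<1$ such that, at $\bar x$,

$$g^Ts<0,\qquad a_i^Ts=0\ \ (i\in\mathcal E),\qquad a_i^Ts\ge0\ \ (i\in\mathcal I\text{ active}).$$

If $x^{(k)}=\bar x$ throughout, put $s'=s$. Then $rs'$ is feasible for $QP(x^{(k)},r)$ when $r$ is small.

Under MFCQ, add a small multiple of the MFCQ direction to $s$, so that the inequalities for the active constraints become strict. Let $A$ have the columns $a_i^{(k)}$, $i\in\mathcal E$, and put

$$s'=s-A(A^TA)^{-1}\big(A^Ts+c_{\mathcal E}^{(k)}/r\big),$$

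with $s'=s$ if $\mathcal E$ is empty. The limit of $A$ has full column rank and the last bracket tends to zero, so $s'\to s$. The step $rs'$ satisfies the linearized equalities exactly. For $i\in\mathcal I$, the quantity $c_i^{(k)}/r+s'^Ta_i^{(k)}$ tends to $+\infty$ if $i$ is inactive at $\bar x$. If $i$ is active, its lower limit is positive, because $c_i^{(k)}\ge-h^{(k)}$. So again $rs'$ is eventually feasible.

In both cases $\Delta_k(r)/r\ge-\Psi^{(k)}(rs')/r\to-g(\bar x)^Ts>0$. $\square$

By this lemma and monotonicity, a feasible non-KT iterate has $\Delta_k(\rho)>0$ for every $\rho>0$. Hence $h^{(j)}>0$ for all $j\in\mathcal H$. It follows that every $e_k$ is positive, and so is

$$\tau^{(k)}=\min\big(\{1\}\cup\{h^{(j)}:j\in\mathcal H,\ j<k\}\big).$$

**Lemma 4.5.** *Suppose that $x^{(k)}$ tends to a feasible point, $r\to0$, (4.2) holds, and*

$$r^2/\max\{h^{(k)},\tau^{(k)}\}\to0. \tag{4.3}$$

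*Then eventually $x=x^{(k)}+d$ passes the tests of Step 3 with $\rho=r$, for any solution $d$ of $QP(x^{(k)},r)$.*

*Proof.* Taylor's formula near the limit point gives

$$h(x)=O(r^2),\qquad f^{(k)}-f(x)=\Delta_k(r)+O(r^2).$$

By (4.2), eventually $f^{(k)}-f(x)\ge\max\{\sigma\Delta_k(r),\gamma h(x)\}$, and both $x$ and $x^{(k)}$ are fine. So (b) holds and $x$ is acceptable to $x^{(k)}$.

By (4.3), eventually $h(x)\le\beta\tau^{(k)}$ or $h(x)\le h^{(k)}$. In the first case $x$ satisfies the first inequality of (2.2) for every entry of the fine filter. In the second case neither $h$ nor $f$ is larger at $x$ than at $x^{(k)}$, so $x$ inherits acceptability to the fine filter from (4.1). $\square$

**Theorem 4.6.** *Under Assumption 4.2, Algorithm 4.1 has one of the following outcomes.*

*(1) The restoration phase fails.*

*(2) Some iterate is a KT point.*

*(3) The run is infinite, and every accumulation point of the bounded sequence $\{x^{(k)}\}_{k\in\mathcal K}$ is feasible and is either a KT point or fails MFCQ.*

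*Proof.* Exclude (1) and (2). If iteration $k$ never ended, its subproblem would be consistent for arbitrarily small radii, so $x^{(k)}$ would be feasible. Lemmas 4.4 and 4.5, with $k$ fixed and $r=2^{-i}\rho^0$, would then give an accepted point. Hence the run is infinite.

Let $x^{(k)}\to\bar x$ along a subsequence of $\mathcal K$. By Lemma 4.3, $e_k\to0$ and $\bar x$ is feasible. Suppose that $\bar x$ satisfies MFCQ and is not a KT point. For large $k$, choose $r$ among the radii $\rho^0,\rho^0/2,\rho^0/4,\dots$ with

$$e_k^{2/3}\le r<2e_k^{2/3}.$$

Then $r\to0$, $e_k/r\to0$ and $r^2/e_k\to0$. Lemma 4.4 gives (4.2), so eventually

$$\Delta_k(r)>e_k\ge\Delta_k(\rho^{(k)}).$$

By monotonicity $r>\rho^{(k)}$. Thus the radius $r$ was tried in iteration $k$ and rejected.

However, (4.3) holds: if $\mathcal H$ is infinite then $h^{(k)}=e_k$, and otherwise $\tau^{(k)}$ is eventually a positive constant. By Lemma 4.5 the radius $r$ was accepted, a contradiction. $\square$

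**Remark 4.7.** (i) The proof remains valid when dominated entries are discarded as in [8, Definition 3.1].

In the fine and moderate filters, $x^{(j)}$ is discarded only for a later entry $x^{(l)}$ with $h^{(l)}\le h^{(j)}$ and $f^{(l)}\le f^{(j)}$. A point acceptable to $x^{(l)}$ is then acceptable to $x^{(j)}$, so no decision changes.

In the coarse filter, the later entry $x^{(l)}$ must satisfy (2.3) for both slopes, and hence for $t=-1$. This gives

$$f^{(l)}+h^{(l)}\le f^{(j)}+h^{(j)}-(1-\beta)b_2 .$$

The coarse filter is used only in Lemma 4.3. If the subsequence there is coarse, choose it so that $f+h$ tends to its lower limit over the coarse h-type iterates. Its late terms are then never discarded, and the argument is unchanged.

(ii) The proof is also unchanged if there is only one class, with test (2.2) and an upper bound on $h$, and if each iteration starts from any radius at least $\rho^0$. It therefore proves the convergence theorem of [4].

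### 4.3 The Other Accumulation Points

The next result is not needed for Theorem 4.6. It shows that Li's assertion can fail at a feasible point only through oscillation of the objective values.

**Theorem 4.8.** *Under Assumption 4.2, consider an infinite run of Algorithm 4.1, and let $f_*=\liminf f^{(k)}$.*

*(a) The whole sequence has a feasible accumulation point with $f=f_*$. Every such point is a KT point or fails MFCQ.*

*(b) Suppose that $f^{(k)}$ converges, and that each $x^{(k+1)}$ returned by the restoration phase satisfies (2.2) with $j=k$. Then every accumulation point is feasible and is a KT point or fails MFCQ.*

*Proof.* (a) Since f-type iterations decrease $f$, the lower limit of $f^{(k)}$ along $\mathcal K$ is also $f_*$. Theorem 4.6 therefore gives a feasible accumulation point with $f=f_*$.

Let $\bar x$ be any such point, and suppose that it satisfies MFCQ and is not a KT point. By Theorem 4.6, $\mathcal H$ is infinite. We claim that, for some $\eta>0$,

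$$\Delta_k(\rho^{(k)})\ge\eta\rho^{(k)}\quad\text{whenever }\|x^{(k)}-\bar x\|_\infty\le\eta. \tag{4.4}$$

Otherwise there is a sequence of indices with $x^{(k)}\to\bar x$ and $\max\{\Delta_k(\rho^{(k)}),0\}/\rho^{(k)}\to0$. For the terms with $h^{(k)}>0$, apply Lemmas 4.4 and 4.5 to the radius $2^{-i}\rho^0$ lying in $[(h^{(k)})^{2/3},2(h^{(k)})^{2/3})$. This radius would be accepted, so eventually $\rho^{(k)}\ge(h^{(k)})^{2/3}$. Hence $e_k/\rho^{(k)}\to0$.

Now put $r=(e_k\rho^{(k)})^{1/2}$. Since $\rho^{(k)}\le\rho^0$, we have $r\to0$. Also $e_k/r\to0$, and eventually $r\le\rho^{(k)}$. Lemma 4.4 gives $\Delta_k(r)>e_k\ge\Delta_k(\rho^{(k)})$, contrary to monotonicity. This proves (4.4).

Every iteration that starts in the ball of (4.4) is therefore f-type, and

$$f^{(k)}-f^{(k+1)}\ge\sigma\eta\rho^{(k)}\ge\tfrac12\sigma\eta\,\|x^{(k+1)}-x^{(k)}\|_\infty .$$

Take $x^{(k)}$ within $\eta/2$ of $\bar x$. As $\mathcal H$ is infinite, there is a first $l>k$ with $x^{(l)}$ outside the ball. Summing gives $f^{(l)}\le f^{(k)}-\sigma\eta^2/4$. Letting $k\to\infty$ with $x^{(k)}\to\bar x$, we obtain $f_*\le f_*-\sigma\eta^2/4$, which is impossible.

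(b) For all $k$ we now have $h^{(k+1)}\le\beta h^{(k)}+|f^{(k)}-f^{(k+1)}|/\gamma$, so $h^{(k)}\to0$. Every accumulation point is thus feasible with $f=f_*$, and (a) applies. $\square$

## 5. Counterexamples

In both examples $x=(u,v)$, $B^{(0)}=I$ and $\beta\ge\frac12$. Li's update leaves $B^{(k)}$ unchanged when $y^Td<0$, where $d$ is the step and

$$y=\big(g^{(k+1)}-g^{(k)}\big)-\sum_i\lambda_i\big(a_i^{(k+1)}-a_i^{(k)}\big),$$

with $\lambda\ge0$ the multipliers of the subproblem. We shall check that $y^Td<0$ at every step. Then $B^{(k)}=I$ throughout, each subproblem is strictly convex, and Assumption 4.2 holds. The values $\rho^0=10$, $\beta=0.99$ and $\gamma=0.01$ are allowed in both examples.

### 5.1 A Feasible Accumulation Point That Satisfies MFCQ and Is Not a KT Point

**Example 5.1.** Let $\psi(u)=5u^2-3u^3$, and consider

$$\min\ 3u-u^2\quad\text{s.t.}\quad c_1=\psi(u)+(u-2)v\ge0,\qquad c_2=\psi(u)+v^2\ge0 .$$

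Note that $\psi(0)=\psi'(0)=0$, $\psi(1)=2$ and $\psi'(1)=1$. Take $\rho^0>1$ and $x^{(0)}=(1,v_0)$, where $0<v_0<\frac12$ and $2v_0\le b_1$. (The starting point is feasible, so Li's threshold $b_1$ does not depend on $v_0$.) We show that the iterates follow the pattern

$$(1,v)\ \longrightarrow\ (0,v)\ \longrightarrow\ (1,v/2)\ \longrightarrow\ \cdots .$$

*The step from $(1,v)$.* Here

$$(h,f)=(0,2),\qquad g=(1,0),\qquad a_1=(1+v,-1),\qquad a_2=(1,2v).$$

The unconstrained minimizer $d=(-1,0)$ of $\Psi$ gives the linearized constraint values $1-2v>0$ and $1+v^2>0$, so it solves the subproblem. The predicted decrease is $\frac12$ and the actual decrease is $2$.

The new point is fine, with $(h,f)=(2v,0)$. It is acceptable to $(1,v)$ because $2\gamma v\le2$. The filter entries are points $(0,v')$ with $v'\ge2v$, and it is acceptable to them because $2v\le\beta\cdot2v'$. So the step is accepted and is f-type.

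*The step from $(0,v)$.* Here

$$g=(3,0),\qquad a_1=(v,-2),\qquad a_2=(0,2v),$$

and the linearized constraints are

$$-2v+vd_1-2d_2\ge0,\qquad v^2+2vd_2\ge0.$$

Both are active at $d=(1,-v/2)$, and

$$g+d=\frac4v\,a_1+\Big(\frac4{v^2}-\frac14\Big)a_2$$

with positive coefficients. So $d$ solves the subproblem, and $\Psi(d)>0$. The new point $(1,v/2)$ is feasible, so it satisfies (2.2) for every $j$. The step is accepted and is h-type.

*The Hessian update.* In both steps $(g^{(k+1)}-g^{(k)})^Td=-2$. The products $(a_i^{(k+1)}-a_i^{(k)})^Td$, $i=1,2$, are $1$ and $1$ in the first step, and $1-v$ and $1+v^2/2$ in the second. Hence $y^Td\le-2$ for any $\lambda\ge0$.

It follows that $(1,0)$ is an accumulation point. There $c_1=c_2=2$ and $g=(1,0)$. No constraint is active, so **MFCQ holds, and the point is not a KT point.** The h-type iterates tend to $(0,0)$, where $c_2=0$ and $a_2=0$. MFCQ fails there, in agreement with Theorem 4.6.

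All iterates are fine, so the example also applies with a single filter. It locates the gap in [8]. The proof there supposes that some accumulation point satisfies MFCQ and is not a KT point. It then attributes the same properties to a limit of h-type iterates, which may be a different point.

### 5.2 An Infeasible Accumulation Point

**Example 5.2.** Let $\psi$ be a polynomial with $(\psi,\psi')=(0,0)$, $(-1,-1)$ and $(2,1)$ at $u=0$, $2$ and $3$ respectively. Consider

$$\min\ 4u-\tfrac12u^2\quad\text{s.t.}\quad \psi(u)+(u/3-2)v\ge0,\qquad\psi(u)+v^2\ge0 .$$

Take $\rho^0>3$, $\gamma\le\frac12$, $b_1<2<b_2$ and $x^{(0)}=(3,v_0)$ with $v_0>0$ small. The iterates follow the pattern

$$(3,v)\ \longrightarrow\ (2,v)\ \longrightarrow\ (0,v)\ \longrightarrow\ (3,v/2)\ \longrightarrow\ \cdots .$$

The first two steps are $-g=(-1,0)$ and $-g=(-2,0)$, since at these steps all linearized constraint values tend to $1$ as $v\to0$. Their predicted decreases are $\frac12$ and $2$, and their actual decreases are $\frac32$ and $6$. Their multipliers vanish, so $y^Td=-d_1^2<0$.

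The point $(2,v)$ has $h=2+O(v)$. It is therefore moderate and is acceptable to $(3,v)$. The moderate filter is empty, and it stays empty because the step from $(2,v)$ is f-type. The point $(0,v)$ has $(h,f)=(2v,0)$ and is accepted as in Example 5.1.

At $(0,v)$ the solution of the subproblem is $d=(3,-v/2)$, with multipliers $21/v$ and $21/v^2-\frac14$. This step is h-type and leads to a feasible point, so it is accepted. The products $(a_i^{(k+1)}-a_i^{(k)})^Td$ are $3-v$ and $3+v^2/2$, so $y^Td\le-9$.

Hence **$(2,0)$ is an accumulation point with $h=2$.** This failure comes from keeping the filters separate. With one slanting filter, all accumulation points are feasible [6].

## References

[1] C.M. Chin and R. Fletcher, On the global convergence of an SLP-filter algorithm that takes EQP steps, *Math. Program.*, **96** (2003), 161–177.

[2] R. Fletcher, N.I.M. Gould, S. Leyffer, Ph.L. Toint and A. Wächter, Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming, *SIAM J. Optim.*, **13** (2002), 635–659.

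[3] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, **91** (2002), 239–269.

[4] R. Fletcher, S. Leyffer and Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, **13** (2002), 44–59.

[5] C.C. Gonzaga, E. Karas and M. Vanti, A globally convergent filter method for nonlinear programming, *SIAM J. Optim.*, **14** (2003), 646–669.

[6] E.W. Karas, A.P. Oening and A.A. Ribeiro, Global convergence of slanting filter methods for nonlinear programming, *Appl. Math. Comput.*, **200** (2008), 486–500.

[7] D. Kiessling, S. Leyffer and C. Vanaret, A unified funnel restoration SQP algorithm, arXiv:2409.09208, 2024.

[8] D. Li, A new SQP-filter method for solving nonlinear programming problems, *J. Comput. Math.*, **24** (2006), 609–634.

[9] A.A. Ribeiro, E.W. Karas and C.C. Gonzaga, Global convergence of filter methods for nonlinear programming, *SIAM J. Optim.*, **19** (2008), 1231–1249.

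[10] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: motivation and global convergence, *SIAM J. Optim.*, **16** (2005), 1–31.
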